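# The Price of Visible Traffic: Tight Round Bounds for Network Shuffling on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Network shuffling amplifies local differential privacy by letting randomized reports perform random walks on a graph of users. Its original analysis hides the traffic from the server and waits for the walks to mix. However, the server may both choose the graph and relay the messages. We determine how many rounds are then needed, assuming honest, non-colluding users, a fixed connected graph and lazy random walks.

For fixed local and central privacy parameters and inverse-polynomial $\delta$, the worst case over graphs with about $n$ users is $2^{\Theta(\sqrt{\log n})}$ rounds. For fixed small $\delta$ and large graphs of maximum degree $\Delta$, it is $2^{\sqrt{2\log_2\Delta}}$ up to factors polylogarithmic in $\Delta$. The lower bounds come from explicit graphs on which one report travels alone with constant probability. The upper bounds make no assumption on the spectral gap. With hidden traffic, in contrast, a number of rounds depending only on the privacy parameters suffices on every large enough connected graph.

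## 1 Introduction

Under local differential privacy (LDP), each user randomizes her own data and trusts nobody. A trusted shuffler that removes the identities of the reports strengthens this guarantee considerably [6, 8, 9]. Liew et al. [13] proposed *network shuffling* to obtain the same effect without a shuffler. Users forward the reports to random neighbors for $T$ rounds, and then upload whatever they hold.

The protocol is run in [13] for about $\alpha^{-1}\log n$ rounds, where $\alpha$ is the spectral gap. Wu, Ohrimenko and Wirth [15] later showed that, after mixing, the amplification matches that of a trusted shuffler whatever the topology. The number of rounds still depends on the topology, and is at least of order $n^2$ on a cycle.

Two features of the system in [13] make this dependence a security question. First, a central authority determines the topology. Second, the suggested communication protocol relays every message through the server. The analysis nevertheless excludes traffic analysis, and falls back on LDP when it is possible. We therefore ask how many rounds users must insist on if the server picks the graph and watches the traffic.

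### 1.1 Our Contributions

We show that the answer is larger than every power of $\log n$ and smaller than every power of $n$. The reason is a doubling phenomenon. A report that is to stay alone around round $t$ must be at a node expecting only about $1/t$ reports. By reversibility, this forces the degree of its holder to grow by a factor of about $t$ between rounds $t$ and $2t$. Staying alone for $2^L$ rounds thus requires degrees of about $2^{1+2+\dots+L}\approx 2^{L^2/2}$.

| Walk | Traffic | Worst-case rounds |
|---|---|---|
| Non-lazy, run until mixing [13, 15] | hidden | $O(\alpha^{-1}\log n)$ |
| Non-lazy (Proposition 4.1) | hidden | $\Omega(\sqrt n)$ |
| Lazy (Theorem 5.4) | hidden | $\mathrm{polylog}(1/\delta)$ |
| **Lazy (Theorems 5.2 and 5.3)** | **visible** | $2^{\Theta(\sqrt{\log n})}$ |

*Table 1: Rounds needed to turn $\varepsilon_0$-LDP into $(\varepsilon,\delta)$-DP on connected graphs (non-bipartite for non-lazy walks). Here $\varepsilon<\min(1,\varepsilon_0)$ and $\varepsilon_0$ are fixed, and $\delta=n^{-\Theta(1)}$.*

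Under the assumptions of Section 3.2, we prove the following.

- We construct graphs on which lazy network shuffling with visible traffic gives essentially no amplification for $2^{\Omega(\sqrt{\log n})}$ rounds. With maximum degree $\Delta$, this lasts for $2^{\sqrt{2\log_2\Delta}}/\mathrm{polylog}\,\Delta$ rounds (Theorem 5.2).
- We give an upper bound for all sufficiently large connected graphs. It matches the first lower bound up to the constant in the exponent when $\delta\ge n^{-O(1)}$. It matches the second up to $\mathrm{polylog}\,\Delta$ when the privacy parameters are fixed (Theorem 5.3).
- We show that the dependence on $n$ and $\Delta$ disappears when traffic is hidden (Theorem 5.4).

The results are asymptotic. Our absolute constants are far too large to be used for choosing parameters in practice.

## 2 Preliminaries and Notations

**Terminology.** Users are the $n$ nodes of a simple, connected, undirected graph $G=(V,E)$. The degree of $x$ is $d(x)$, with extremes $d_{\min}$ and $d_{\max}$. Two reports *meet* if the same node holds them after the same round. The irregularity measure of [13], at stationarity, is $\Gamma^G=n\sum_x\pi(x)^2$ with $\pi(x)\propto d(x)$. We write $\lg$ for $\log_2$.

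### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(z)\in S]\le e^\varepsilon\Pr[\mathcal M(z')\in S]+\delta$ for all events $S$ and all datasets $z,z'$ differing at one user. An $\varepsilon_0$-local randomizer $\mathcal A_{ldp}$ is an $(\varepsilon_0,0)$-DP mechanism on a single record. *Binary randomized response* reports a bit truthfully with probability $e^{\varepsilon_0}/(1+e^{\varepsilon_0})$ and flips it otherwise.

For a target $\varepsilon,\delta\in(0,1]$, we set
$$K=\lceil 40\varepsilon^{-2}\ln(32/\delta)\rceil,\qquad k=\lceil 2e^{\varepsilon_0}K\rceil+1. \tag{1}$$
For $\varepsilon_0\ge1$, this $k$ is of the order of the population that a trusted shuffler needs in the analysis of [9].

### 2.2 Related Techniques

Our privacy proofs start from the clone decomposition of Feldman, McMillan and Talwar [9]. Exchanging the continuations of two paths where they meet is a classical device [12]. Gordon et al. [10] use such swaps to prove differential obliviousness of onion routing. Anonymity under traffic analysis goes back at least to Rackoff and Simon [14], and has been studied on expander networks [1, 7]. In our setting the adversary chooses the network.

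Benjamini and Hermon [4] bound the time until independent lazy walkers are all linked by chains of meetings. Their walkers start in equilibrium or on a regular graph, and their bounds depend polynomially on the average degree. We start one walker per node of an irregular graph, which can be far from equilibrium.

Benjamini et al. [3] remark that walkers started in this way eventually vacate each site of a tree with rapidly growing degrees. This is the closest antecedent of our construction that we know. Bounding repeated collisions with a fixed path, as we do in Section 6.2, is a standard tool for coalescing walks; see, e.g., [11].

## 3 Shuffling without a Trusted Topology

### 3.1 Motivations

A guarantee in terms of the spectral gap lets whoever chooses the graph decide how long the protocol must run. Some condition on the graph is unavoidable, since a user in a tiny component has nobody to hide among. We ask only that the graph be connected and large.

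### 3.2 Our Threat Model and Assumptions

**Honest users.** All users follow the protocol and apply the same $\varepsilon_0$-local randomizer independently. None colludes with the server.

**Arbitrary topology.** The server knows $G$ and may choose it. The graph is fixed before the protocol starts.

**Hidden or visible traffic.** With *hidden traffic*, the server sees the multiset of reports uploaded by each user, as in [13]. With *visible traffic*, it also sees how many reports cross each edge, in each direction, in each round. Nothing else is revealed. In particular, messages cannot be linked across hops by their ciphertexts or by their order within a round. There is no cover traffic.

## 4 Protocols of Network Shuffling

### 4.1 Random Walks on Graphs

Let $M$ be the transition matrix of the simple random walk, and let $P=(I+M)/2$ be that of the lazy walk. The *load* $\lambda_t(x)$ is the expected number of reports at $x$ after $t$ lazy rounds. Since $d(u)P^t(u,x)=d(x)P^t(x,u)$,
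$$\lambda_t(x)=\sum_uP^t(u,x)=\mathbb E_x\!\left[\frac{d(x)}{d(X_t)}\right]. \tag{2}$$

For a path $\gamma=(\gamma_0,\dots,\gamma_T)$, let $p_u(\gamma)$ be the probability that a lazy walk from $u$ is at $\gamma_t$ at some time $t\in[1,T]$. Define
$$\kappa(\gamma)=\sum_{u\in V}p_u(\gamma).$$
A union bound gives $\kappa(\gamma)\le\sum_{t=1}^T\lambda_t(\gamma_t)$.

### 4.2 Reporting Protocols

The report of user $u$ follows an independent lazy walk $X^u$ from $u$ for $T$ rounds. Each user then uploads everything she holds. This is the protocol $\mathcal A_{all}$ of [13], with the lazy walks suggested there for fault tolerance.

The theorems of Section 5 also hold for their protocol $\mathcal A_{single}$, in which each user uploads one randomly chosen report, or a dummy if she has none. The upper bounds transfer by post-processing. The attack in Theorem 5.2 reads a report that is the only one its holder has.

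Laziness is needed, because parity alone defeats the non-lazy walk.

**Proposition 4.1.** *Fix $\varepsilon_0$. For odd $n\ge7$ there are connected non-bipartite graphs on $n$ nodes with the following property. If non-lazy $\mathcal A_{all}$ with binary randomized response, hidden traffic and $T=o(\sqrt n)$ rounds is $(\varepsilon,o(1))$-DP, then $\varepsilon\ge\varepsilon_0-o(1)$.*

*Proof.* Take a path $v,w,h$, attach $N=(n-5)/2$ leaves to each of $v$ and $h$, and add a triangle $h,y,y'$. Call a report *in phase* if it is in $\{v,h\}$ at an even time, or outside $\{v,h\}$ at an odd time. Only the reports of $v$ and $h$ start in phase, and the phase changes only on crossing $yy'$. Identity (2), applied to $M$, bounds every load by the degree. So at most two reports cross $yy'$ per round in expectation.

Let $S$ consist of $v$ and its leaves. The report of $v$ leaves $S$ with probability at most $T/N$. Any other report that ends in phase in $S$ has started at $h$ or crossed $yy'$, and has later stepped from $h$ to $w$. The expected number of such reports is at most $(1+2T)T/N=o(1)$.

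Thus, with probability $1-o(1)$, the report of $v$ is the only one in phase in $S$. The server can then read it, which gives the claim. ∎

## 5 Privacy Analysis

We first reduce privacy to an anonymity property, and then state the theorems with proof sketches. Full proofs are in Section 6. All walks are lazy unless stated otherwise.

### 5.1 Preparations

Fix a victim $v$. Declare each other user a *clone* independently with probability $e^{-\varepsilon_0}$, and let $\mathcal C$ be the set of clones. Let $\rho$ be a uniformly random bijection from $\mathcal C\cup\{v\}$ to the *slots* $1,\dots,|\mathcal C|+1$. The *observation* $O$ consists of $\mathcal C$ and the final position of the walk in each slot. With visible traffic, $O$ also contains the traffic counts generated by $\mathcal C\cup\{v\}$.

**Lemma 5.1.** *Suppose that for each $v$ there is an event $A$, determined by $\mathcal C$, $\rho$ and the routing randomness, such that $\Pr[A^c]\le\delta/8$ and*
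$$\Pr[A,\ \rho(v)=s,\ O=o]\le\frac4K\Pr[O=o]\quad\text{for all }s,o. \tag{3}$$
*Then the server's view is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $z^+,z^-$ be the two inputs of $v$. For every input $z_u$, the law $\mathcal A_{ldp}(z_u)$ dominates $e^{-\varepsilon_0}(\mathcal A_{ldp}(z^+)+\mathcal A_{ldp}(z^-))/2$. As in [9], we may therefore let each clone draw a uniform sign and report $\mathcal A_{ldp}(z^{\text{sign}})$. The other users sample from the residual laws.

Let $\omega$ list the signs by slot, with the victim's sign given by her input. The view is a post-processing of $(O,\omega)$ that does not depend on this input.

Fix $o$. Put $w_s=\Pr[\rho(v)=s\mid o]$ and $w'_s=\Pr[A,\rho(v)=s\mid o]$, and let $U=\sum_s w_s\omega_s$ and $U'=\sum_s w'_s\omega_s$. Under input $z^\pm$, the vector $\omega$ has density $1\pm U$ with respect to uniform signs. Also $|U-U'|\le\Pr[A^c\mid o]$. Under uniform signs, it follows that
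$$\mathbb E\big[(1+U)-e^\varepsilon(1-U)\big]_+\le2\Pr[U'>\tanh(\varepsilon/2)]+4\Pr[A^c\mid o].$$

We have $\sum_s(w'_s)^2\le4/K$ and $\tanh^2(\varepsilon/2)\ge\varepsilon^2/5$. Hoeffding's inequality bounds the first term by $2e^{-\varepsilon^2K/40}\le\delta/16$. Averaging over $o$ gives a total below $\delta$. The other direction is symmetric. ∎

We will also use the following Chernoff bound. If $Q$ is a sum of independent indicators with mean at least $2K$, then
$$\Pr[Q<K]\le e^{-K/4}\le\delta/32. \tag{4}$$

### 5.2 Visible Traffic

**Theorem 5.2 (Visible traffic, lower bound).** *There are absolute constants $p,c,C>0$ and connected graphs as follows.*

*(a) For every large $\Delta$, there are arbitrarily large graphs of maximum degree at most $\Delta$, for which we set $T_0=2^{\sqrt{2\lg\Delta}}/(\lg\Delta)^C$.*

*(b) For every large $n$, there is a graph with between $n/2$ and $n$ nodes and $\Gamma^G\le4$, for which we set $T_0=2^{c\sqrt{\lg n}}$.*

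*On these graphs, if $T\le T_0$ rounds with binary randomized response and visible traffic are $(\varepsilon,\delta)$-DP for some $\delta\le p/4$, then $\varepsilon\ge\varepsilon_0-4\delta/p$.*

**Proof sketch.** We arrange the users in layers so that walks drift toward larger degrees. By (2), the loads along the victim's path then have a bounded sum. With constant probability her report meets no other, and the server follows it.

**Theorem 5.3 (Visible traffic, upper bound).** *There is an absolute constant $C$ such that the following holds. Let $\Delta\ge2$ and $\varepsilon,\delta\in(0,1]$, let $k$ be as in (1), and put*
$$T^*=2^{\sqrt{2\lg\Delta}}\,(k\lg\Delta)^C\,2^{C\sqrt{\lg(1/\delta)}}.$$
*On every connected graph with $d_{\max}/d_{\min}\le\Delta$ and $n\ge T^*$, and for every $\varepsilon_0$-local randomizer, any $T\ge T^*$ rounds with visible traffic are $(\varepsilon,\delta)$-DP.*

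**Proof sketch.** It suffices that the victim's report meet $K$ distinct clones. A large load need not imply many distinct meetings, since the same report may be met repeatedly. We select times at which repeated meetings are rare, and follow a random doubling sequence through them. A first pass shows that a report with few meetings must reach large degrees. There, repeated meetings are negligible, and a second pass gives the sharp rate of degree growth.

**Interpretations.** Fix $\varepsilon_0$ and $\varepsilon<\min(1,\varepsilon_0)$. Taking $\Delta=n$ and $\delta=n^{-\Theta(1)}$ gives the last row of Table 1. The condition $n\ge T^*$ is then automatic for large $n$.

For fixed, sufficiently small $\delta$, the two bounds in terms of $\Delta$ differ by a factor $\mathrm{polylog}\,\Delta$. The exponent $\sqrt{2\lg\Delta}$ remains asymptotically exact for small $\delta\ge\Delta^{-o(1)}$. Part (b) shows that a small value of $\Gamma^G$ does not prevent the attack.

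### 5.3 Hidden Traffic

**Theorem 5.4 (Hidden traffic).** *There is an absolute constant $C$ such that the following holds for $\varepsilon,\delta\in(0,1]$ and $k$ as in (1). On every connected graph with $n\ge k$, and for every $\varepsilon_0$-local randomizer, any $T\ge Ck^6\lg^3(k/\delta)$ rounds with hidden traffic are $(\varepsilon,\delta)$-DP.*

**Proof sketch.** Once the victim's report visits a user, its continuation looks like that user's own walk, started late. Laziness conceals the delay, so the two reports need not meet.

## 6 Detailed Privacy Analysis

### 6.1 Proof of Theorem 5.2

In this subsection $T=2^L$ is a horizon that will be at least $T_0$. The attack works equally well if the protocol stops earlier.

**Lemma 6.1.** *Suppose that $d_{\min}\ge4T$ and that $\sum_{t=1}^T\lambda_t(X^v_t)\le\Lambda$ with probability at least $1/2$. Then the report of $v$ meets no other report in $T$ rounds with probability at least $p=e^{-2\Lambda}/2$.*

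*Proof.* A walk stays put in round 1 with probability $1/2$. Given that it moves, its probability of being at a specified node at a specified time $t\ge1$ is at most $1/d_{\min}$. Hence $p_u(\gamma)\le1/2+T/d_{\min}\le3/4$.

Since $1-x\ge e^{-2x}$ on $[0,3/4]$, the probability of no meeting given $X^v=\gamma$ is at least $e^{-2\kappa(\gamma)}$. Finally, $\kappa(\gamma)\le\sum_t\lambda_t(\gamma_t)$. ∎

**The attack.** The traffic determines how many reports each node holds at each time. While the victim's report is alone, the traffic also shows its next position. So the server knows whether the event of Lemma 6.1 has occurred, and if so it reads the report.

This event is independent of the data and has some probability $p'\ge p$. Applying DP to the event that it occurs and the report equals 1 gives
$$p'e^{\varepsilon_0}\le e^\varepsilon p'+\delta(1+e^{\varepsilon_0}).$$
Thus $e^\varepsilon\ge e^{\varepsilon_0}(1-2\delta/p)$, so $\varepsilon\ge\varepsilon_0-4\delta/p$ when $\delta\le p/4$. It remains to construct graphs for which $\Lambda$ is an absolute constant.

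**Layered graphs.** Let $\tau_i\ge1$ and $d_i\ge8\tau_i$ be powers of two, for $0\le i\le m$. Let $N\ge2\max_id_i^2$ be any power of two. Layer $V_i$ has $N2^i\tau_i/d_i$ nodes, which is an even number at least $2\max_jd_j$. Each node of $V_i$ has degree $d_i$, made up of

- $d_i/(2\tau_i)$ neighbors in $V_{i+1}$, if $i<m$;
- $d_i/(4\tau_i)$ neighbors in $V_{i-1}$, if $i>0$;
- the remaining neighbors, at least two, in $V_i$.

Both $V_i$ and $V_{i+1}$ call for $N2^{i-1}$ edges between them. Assigning the forward edges to the nodes of $V_{i+1}$ in cyclic order realizes these edges without repetition. Inside each layer, use a connected circulant graph of the required degree. The result is simple and connected.

The layer index $Z_t$ of a lazy walk is a Markov chain. From $i$, it increases with probability $1/(4\tau_i)$ and decreases with probability $1/(8\tau_i)$, whenever these layers exist. We place the victim in $V_0$ and write $X=X^v$.

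**Part (a).** Let $\psi(y)=y^2/2+2y\lg y$ for $y\ge1$. Choose
$$m=2T,\qquad\tau_i=1,\qquad d_i=8T\cdot2^{\lceil\psi(\lg(i+2))\rceil}.$$
By (2) and the Markov property, for $t\le T$,
$$\mathbb E\lambda_t(X_t)=\mathbb E\frac{d(X_t)}{d(X_{2t})}\le2\,\mathbb E\,2^{\psi(\lg(Z_t+2))-\psi(\lg(Z_{2t}+2))}. \tag{5}$$

Up to time $2T$, we can write $Z_t=S_t-\min_{s\le t}S_s$. Here $S$ has independent increments $+1,-1,0$ with probabilities $1/4,1/8,5/8$. In particular, the right side of (5) does not depend on $T$. Gambler's ruin gives $\Pr[\min_sS_s\le-r]\le2^{-r}$. Together with Hoeffding's inequality, this shows that
$$Z_t=t/8+O(t^{2/3}),\qquad Z_{2t}=t/4+O(t^{2/3}),$$
except with probability $O(e^{-c't^{1/3}})$ for an absolute $c'>0$.

Let $t$ be large and put $y=\lg(t/8)$. On the event just described, the two arguments of $\psi$ in (5) are $y+O(t^{-1/3})$ and $y+1+O(t^{-1/3})$. We have $\psi'(y)=O(y)$ and $\psi(y+1)-\psi(y)\ge y+2\lg y$. So this event contributes $O(1/(t\lg^2t))$ to (5). Its complement contributes at most $2^{O(\lg^2t)}e^{-c't^{1/3}}$, because $Z_t\le t$.

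Both contributions are summable in $t$, so Markov's inequality gives an absolute $\Lambda$. Finally,
$$\lg d_{\max}\le L+4+\psi(L+2)=L^2/2+O(L\lg L).$$
This is at most $\lg\Delta$ for some $L=\sqrt{2\lg\Delta}-O(\lg\lg\Delta)$. Increasing $N$ makes the graph arbitrarily large.

**Part (b).** The preceding graph has size exponential in $T$. We shrink it by slowing the walk down. Choose
$$B=200L,\qquad m=BL,\qquad\tau_i=2^{\lfloor i/B\rfloor},\qquad d_i=8T\cdot2^{\lfloor i/2\rfloor}.$$

Put $\zeta=2^{-1/2}$. From a layer $i<m$, one round multiplies the expectation of $\zeta^{Z}$ by at most
$$1-\frac{3-2\sqrt2}{8\tau_i}\le1-\frac1{50\tau_i}.$$
From layer $m$, the factor is at most $1+1/(8T)$.

Start the walk in a layer $i\le m-B$, and let $t\le T$. Until it reaches layer $i+B$, it sees only values $\tau\le2\tau_i$. Splitting according to whether it has reached that layer gives
$$\mathbb E\,\zeta^{Z_t-i}\le e^{-t/(100\tau_i)}+2\zeta^B.$$
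Since $d_i/d_{i'}\le2\zeta^{i'-i}$, identity (2) yields
$$\lambda_t(x)\le2e^{-t/(100\tau_i)}+4\cdot2^{-100L}\qquad(x\in V_i,\ i\le m-B). \tag{6}$$

To reach layer $(j+1)B$, the victim's report must make $B$ forward steps from layers with $\tau_i=2^j$. The probability of doing so within $B2^j$ rounds is at most
$$\binom{B2^j}{B}(4\cdot2^j)^{-B}\le(e/4)^B.$$
With probability at least $1/2$, this happens for no $j<L$.

On that event, for each $t\le T$, the layer $i=Z_t$ satisfies $\tau_i=1$ or $\tau_i<2t/B$. For large $L$ this implies $i\le m-B$, so (6) applies and
$$\sum_{t=1}^T\lambda_t(X_t)\le\sum_{t=1}^T\left(2e^{-t/100}+2e^{-L}+4\cdot2^{-100L}\right)\le206.$$

With the smallest admissible $N$, the graph has at most $N2^{m+1}\le2^{410L^2}$ nodes. Take $L=\lfloor\sqrt{(\lg n)/410}\rfloor$, and double $N$ until the number of nodes lies in $(n/2,n]$.

The layer sizes are nondecreasing and at least double every two layers. Hence $|V|\le4|V_m|$, and $\Gamma^G\le|V|d_{\max}/\sum_xd(x)\le4$. ∎

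### 6.2 Proof of Theorem 5.3

We need two standard estimates, which we prove for completeness. Write $q_t(i)=2^{-t}\binom ti$.

**Lemma 6.2.** *There is an absolute $C_1$ such that the following holds for $\nu,r\ge1$, $t\ge C_1\nu r^2$ and $|t'-t|\le r$. If $|i-t/2|\le\sqrt{\nu t}$ and $|i'-i|\le r$, then $q_t(i)\le2q_{t'}(i')$. Consequently, $P^tf\le2P^{t'}f+2e^{-2\nu}$ for every $f:V\to[0,1]$.*

*Proof.* Pass from $(t,i)$ to $(t',i')$ in at most $2r$ unit steps. Along the way, the ratios
$$\frac{q_{s+1}(j)}{q_s(j)}=\frac{s+1}{2(s+1-j)},\qquad\frac{q_s(j+1)}{q_s(j)}=\frac{s-j}{j+1}$$
are $1+O(\sqrt{\nu/t})$. The total change is therefore within a factor 2 if $C_1$ is large. For the last claim, expand $P^t=\sum_iq_t(i)M^i$, and bound the terms with $|i-t/2|>\sqrt{\nu t}$ by Hoeffding's inequality. ∎

**Lemma 6.3.** *For $1\le t\le n$, we have $P^t(x,y)\le2d(y)t^{-1/3}$.*

*Proof.* Let $f(y)=P^t(x,y)/d(y)$, so that $f=P^t(\mathbf 1_x/d(x))$. In the degree-weighted inner product, $P$ is self-adjoint with spectrum in $[0,1]$. Hence
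$$\sum_{ab\in E}(f(a)-f(b))^2=2\langle f,(I-P)f\rangle\le2\max_{0\le s\le1}s^{2t}(1-s)\le1/t.$$
Take a connected set of $r=\lceil t^{1/3}\rceil$ nodes containing $y$. Since $\sum_af(a)\le1$, one of these nodes has $f\le1/r$. Cauchy–Schwarz along a path to it gives $f(y)\le1/r+\sqrt{(r-1)/t}\le2t^{-1/3}$. ∎

The main step is the following bound on meetings.

**Proposition 6.4.** *Let $\ell_0$ be a large absolute constant, and let $d_{\max}/d_{\min}\le\Delta$. Let $\ell\ge\ell_0$ be an integer with $R:=2^\ell\ge\lg\Delta$. Put*
$$L=\lceil\sqrt{2\lg\Delta}\rceil+201\ell,\qquad T=2^{L+2}.$$
*If $n\ge T$, then a lazy walk $X$ of length $T$, from any node, satisfies $\Pr[\kappa(X)\le R]\le2^{-\ell^2}$.*

*Proof.* For large $\ell_0$ we have $L\le R/4$. The *scale* $j$ ranges over the integers in $[100\ell,L]$.

**Step 1: repeated meetings.** For a set of times $J\subseteq[1,T]$, let
$$g(J)=\max_{1\le s\le T}\ \sum_{t\in J,\,t\ge s}P^{t-s}(X_s,X_t).$$
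Fix the path $X$, and decompose an independent walk from $u$ at its first meeting with $X$. This gives $\sum_{t\in J}P^t(u,X_t)\le p_u(X)g(J)$. Summing over $u$,
$$\sum_{t\in J}\lambda_t(X_t)\le\kappa(X)\,g(J). \tag{7}$$
This holds path by path, so $J$ may depend on $X$.

Let $J_j(D)$ be the set of times $t\in[1,2^{j+2}]$ with $X_t\ne X_{t-1}$ and $d(X_{t-1})\ge D$. Fix $s$, and for $t>s$ put
$$\xi_t=P^{t-s}(X_s,X_t)\,\mathbf 1[t\in J_j(D)]\in[0,1].$$
A node of degree at least $D$ sends the walk to each neighbor with probability at most $1/(2D)$. So, given the past, $\xi_t$ has mean at most $1/(2D)$, and $e^{\xi_t}\le1+2\xi_t$ has mean at most $e^{1/D}$. Markov's inequality and a union bound over $s$ give
$$g(J_j(D))\le1+R+2^{j+2}/D \tag{8}$$
except with probability $Te^{-R}$.

Define the *strong* and *weak* times at scale $j$ by
$$S_j=J_j(2^j),\qquad W_j=J_j(2^{j/6})\cup\{t\in[1,2^{j+2}]:X_t=X_{t-1},\ d(X_t)<2^{j/6}\}.$$
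By Lemma 6.3, the second part of $W_j$ adds at most
$$1+\sum_{r=1}^{2^{j+2}}2\cdot2^{j/6}r^{-1/3}\le1+8\cdot2^{5j/6}$$
to $g$. Combine this with (8). Outside an event of probability at most $2LTe^{-R}\le2^{-R/2}$, all scales satisfy
$$g(S_j)\le2R,\qquad g(W_j)\le2R\,2^{5j/6}. \tag{9}$$

**Step 2: random windows.** Call $t$ *crowded at scale $j$* if either

- $t\in S_j$ and $\lambda_t(X_t)>R^52^{-j}$, or
- $t\in W_j$ and $\lambda_t(X_t)>R^52^{-j/6}$.

If $\kappa(X)\le R$ and (9) holds, then by (7) at most $4R^{-3}2^j$ times are crowded at scale $j$.

Draw $\theta$ uniformly from $[1,2)$, independently of $X$. Define the windows
$$I_j=\{\lfloor\theta2^j\rfloor+1,\dots,\lfloor\theta2^j\rfloor+R\},\qquad I_j^+=I_j\cup\{\lfloor\theta2^j\rfloor\}.$$
Let $F_\theta$ be the event that no $I_j$ contains a time crowded at scale $j$.

A given time lies in $I_j$ with probability at most $R2^{-j}$. For any path satisfying $\kappa(X)\le R$ and (9), the event $F_\theta$ therefore fails with probability at most $4L/R^2\le1/2$ over $\theta$. Consequently,
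$$\Pr[\kappa(X)\le R]\le2^{-R/2}+2\sup_\theta\Pr[F_\theta]. \tag{10}$$
We now fix $\theta$, so that the windows are deterministic.

**Step 3: small loads force growing degrees.** Let $a<b$ be scales, let $D\ge1$, and let $h_j\ge2^{-R}$ for $a\le j<b$. Consider the event that

- each $I_j$ with $a\le j<b$ contains a time $t_j$ with $\lambda_{t_j}(X_{t_j})\le h_j$, and
- $I_b^+$ contains a time $t_b$ with $d(X_{t_b})\le Dd_{\min}$.

We claim that its probability is at most
$$R^2D\prod_{j=a}^{b-1}(R^2h_j). \tag{11}$$

Fix the times $t_a,\dots,t_b$. The gap $s=t_{j+1}-t_j$ satisfies $|s-t_j|\le2R$ and $s\ge R^{100}-2R$. Apply Lemma 6.2 with $f=d_{\min}/d$, $\nu=R$ and $r=2R$, and then use (2). Since $\Delta\le2^R$,
$$\mathbb E_x\frac{d(x)}{d(X_s)}\le2\lambda_{t_j}(x)+2\Delta e^{-2R}\le2\lambda_{t_j}(x)+2^{-R}.$$
This is at most $3h_j$ whenever $\lambda_{t_j}(x)\le h_j$. Conditioning successively at $t_{b-1},\dots,t_a$ gives
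$$\mathbb E\left[\frac{d(X_{t_a})}{d(X_{t_b})}\prod_{j=a}^{b-1}\mathbf 1\big[\lambda_{t_j}(X_{t_j})\le h_j\big]\right]\le\prod_{j=a}^{b-1}3h_j.$$
The degree ratio is at least $1/D$ on the event in question. Summing over the $(R+1)R^{b-a}$ choices of times proves (11).

**Step 4: two passes.** Given the past, each round of $I_j$ is a move with probability $1/2$, and belongs to $W_j$ with probability $1/2$. Except with probability $2L2^{-R}\le2^{-R/2}$, every $I_j$ therefore contains both a move and a time of $W_j$. Suppose that this and $F_\theta$ hold. There are two cases.

*Case 1: for some $b\in[200\ell,L]$, the window $I_b^+$ contains a time $t$ with $d(X_t)<2^b$.* The weak times realize the event of Step 3 with
$$a=\lceil b/2\rceil,\qquad h_j=R^52^{-j/6},\qquad D=2^b.$$
There are at least $b/3$ factors in (11), each at most $2^{7\ell-b/12}\le2^{-b/24}$. So for each $b$ the probability is at most
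$$2^{2\ell+b-b^2/72}\le2^{-b^2/100}\le2^{-400\ell^2}.$$

*Case 2: there is no such $b$.* For every $j\ge200\ell$, the move in $I_j$ starts at a node of degree at least $2^j$, so it is a strong time. These times realize the event of Step 3 with
$$a=200\ell,\qquad b=L,\qquad h_j=R^52^{-j},\qquad D=\Delta.$$
Put $m=L-a\ge\sqrt{2\lg\Delta}+\ell$. Then
$$\sum_{j=a}^{L-1}(j-7\ell)=193\ell m+\frac{m(m-1)}2\ge\lg\Delta+192\ell^2.$$
By (11), the probability is at most $2^{2\ell-192\ell^2}$.

Substituting these bounds in (10), we obtain
$$\Pr[\kappa(X)\le R]\le3\cdot2^{-R/2}+2L\,2^{-400\ell^2}+2^{1+2\ell-192\ell^2}\le2^{-\ell^2}$$
for large $\ell_0$. ∎

**From meetings to privacy.** Choose the least integer $\ell\ge\ell_0$ with $2^\ell\ge\max(k,\lg\Delta)$ and $\ell^2\ge\lg(16/\delta)$. Then $2^{L+2}\le T^*$ for a suitable absolute $C$. Let $A$ be the event that the victim's report meets those of at least $K$ distinct clones during the protocol.

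Let $\gamma$ be the first $2^{L+2}$ steps of $X^v$. By Proposition 6.4, $\kappa(\gamma)>k$ except with probability $\delta/16$. Given $\gamma$, the events "$u$ is a clone and meets $\gamma$" are independent over $u\ne v$. Their probabilities sum to at least $e^{-\varepsilon_0}(\kappa(\gamma)-1)$, which is at least $2K$ when $\kappa(\gamma)>k$. By (4), $\Pr[A^c]\le\delta/8$.

List the clones met as $u_1,u_2,\dots$, in order of first meeting, with ties broken by name. When $u_j$ exists, exchange the walks of $v$ and $u_j$ after their first meeting, and exchange their slots.

This map leaves the history up to that meeting unchanged. It therefore preserves $u_j$ and is an involution. It also preserves the product of transition probabilities and the observation $O$, including the traffic. Hence, for $j\le K$,
$$\Pr[A,\ \rho(v)=s,\ O=o]\le\Pr[u_j\text{ exists},\ \rho(u_j)=s,\ O=o].$$
The events on the right are disjoint for different $j$. Summing over $j\le K$ gives (3), and Lemma 5.1 completes the proof. ∎

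### 6.3 Proof of Theorem 5.4

Write $X^u_T=Y^u_{B_u}$. Here $Y^u$ is an infinite non-lazy walk from $u$, and $B_u\sim\mathrm{Bin}(T,1/2)$, all independent. Let $u_1,u_2,\dots$ be the clones in the order in which $Y^v$ first visits their nodes, at steps $\sigma_1<\sigma_2<\cdots$.

Barnes and Feige [2] proved the following. On any simple connected graph with at least $k$ nodes, a simple random walk from any node visits $k$ distinct nodes in expected time at most $C_2k^3$, where $C_2$ is absolute. (See [5] for recent work on the growth of the range.)

Put $\nu=\lceil\lg(64k/\delta)\rceil$ and $H=\nu\lceil2C_2k^3\rceil$. Applying Markov's inequality in $\nu$ successive blocks, we see that $Y^v$ visits $k$ nodes within $H$ steps except with probability $2^{-\nu}$.

Let $A$ be the event that $\sigma_K\le H$ and that $B_v,B_{u_1},\dots,B_{u_K}$ all lie within $\sqrt{\nu T}$ of $T/2$. By (4) and Hoeffding's inequality,
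$$\Pr[A^c]\le2^{-\nu}+\delta/32+2(K+1)e^{-2\nu}\le\delta/8.$$

Fix $j\le K$, and condition on $\mathcal C$ and on $Y^v$ up to the stopping time $\sigma_j\le H$. The continuation $(Y^v_{\sigma_j+t})_{t\ge0}$ and the walk $Y^{u_j}$ are independent walks from $u_j$. Exchange them, exchange the slots of $v$ and $u_j$, and replace
$$(B_v,B_{u_j})=(i,i')\quad\text{by}\quad(i'+\sigma_j,\ i-\sigma_j).$$
This map is injective and preserves the final position of every slot. The two exchanges preserve probability.

For large $C$ we have $T\ge C_1\nu H^2$. On $A$, Lemma 6.2 then gives
$$q_T(i)\,q_T(i')\le4\,q_T(i-\sigma_j)\,q_T(i'+\sigma_j),$$
and in particular the new counts lie in $[0,T]$. Therefore
$$\Pr[A,\ \rho(v)=s,\ O=o]\le4\Pr[\sigma_j\le H,\ \rho(u_j)=s,\ O=o].$$
The events on the right are again disjoint. Summing over $j\le K$ proves (3), and Lemma 5.1 applies. ∎

## 7 Conclusion

With honest users, a server that chooses a connected topology and observes all traffic can delay amplification by lazy network shuffling, but cannot prevent it. For fixed $\varepsilon,\varepsilon_0$ and inverse-polynomial $\delta$, the longest possible delay is $2^{\Theta(\sqrt{\log n})}$ rounds. Hiding the traffic removes the dependence on the graph.

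Several questions remain open. We have found the constant in the exponent in terms of the maximum degree, but not in terms of $n$. We have not optimized the dependence on $k$ or on very small $\delta$, and we have not treated collusion. It would also be useful to know whether a different local forwarding rule, such as always retaining one report, avoids the lower bound without cover traffic.
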